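# Tight Robustness Certification at Near-Optimal Capacity with Piecewise-Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Leading deterministic defenses against $\ell_2$ adversarial examples use MinMax networks whose layers have spectral norm at most one. It has been argued that piecewise linearity forces such networks to spend substantial extra capacity on certification, and that smooth activations could remove this cost. Recent universality theorems do not settle the question, which concerns size. We determine the worst-case size up to logarithmic factors. Any $N$ labeled points in $\mathbb R^n$ can be certified at $1-\eta$ times the largest possible radius with $\tilde O(Nn)$ operations, when $\eta$, the number of classes and the ratio of diameter to class separation are fixed. This matches the law of robustness. Every 1-Lipschitz map on $[0,1]^n$ can be approximated within $\delta$ with $\tilde O(\delta^{-n})$ shared parameters. For scalar functions and $n\ge5$, the same bound holds for the total number of operations. No fixed choice of 1-Lipschitz activations improves these bounds by more than logarithmic factors.

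## 1 Introduction

A certified defense proves that a prediction cannot be changed by a small perturbation of the input. For Euclidean perturbations, the leading deterministic approach makes every layer 1-Lipschitz and reads a radius off the output margin (Anil et al., 2019; Leino et al., 2021). Its *verified robust accuracy* (VRA), the fraction of points that are both correct and certified, remains well below the accuracy of ordinary networks. It is therefore important to know whether the architecture is at fault.

Leino (2023) identified a possible cause. The points at distance $\epsilon$ from a piecewise-linear boundary generally form a curved surface, so a piecewise-linear network cannot certify exactly the robust points. He argued that approximating these curves takes capacity beyond that required by the law of robustness (Bubeck and Sellke, 2021), and proposed smooth activations as a remedy.

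Spectrally constrained networks have since been shown to approximate every 1-Lipschitz map (Goujon, 2026; Murari et al., 2026). Nearly tight certification is therefore possible. We show that it is possible at essentially the smallest size that counting arguments allow.

Our contributions are the following. (1) We interpolate any strictly contractive map on a finite set, in any dimension, by a certified MinMax network of size nearly linear in the data. (2) We obtain the optimal approximation rate for 1-Lipschitz maps, and the optimal parameter count for certifying decision boundaries of bounded area, up to logarithms. (3) We observe that the matching lower bounds hold for all fixed activations, so smoothness cannot improve the worst-case exponents. In every construction the layerwise Lipschitz bound is one, with no constant-factor loss.

Section 2 states the results. Section 3 gives an example and explains the constructions. Section 4 discusses related work, and Section 5 concludes. All proofs are in Appendix A.

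## 2 The Capacity Needed for Tight Certification

We first fix how size is measured. We then treat finite datasets, whole input domains and lower bounds, in that order. Norms are Euclidean unless marked otherwise, and $\tilde O$ hides logarithmic factors.

### 2.1 Networks and Their Size

**Definition 1 (Network).** A *network* acts on a finite list of real-valued wires. Initially, $n$ wires hold the input and the others hold zero. A sequence of *gates* is applied. Each gate overwrites a pair of wires $w\in\mathbb R^2$ by either

$$Tw+b\quad\text{with }\|T\|_2\le1,\qquad\text{or}\qquad(\max(w_1,w_2),\ \min(w_1,w_2)).$$

Finally, $m$ designated wires are read as the output.

Each gate is 1-Lipschitz on the full vector of wires, so the usual layerwise bound certifies that the network is 1-Lipschitz. On a bounded domain this is an ordinary MinMax network with sparse weight matrices of spectral norm at most one: an idle wire passes through MinMax when paired with a large constant. As with skip connections, idle wires are not charged.

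The number of gates measures computation. When weights are shared, we also count free parameters.

**Definition 2 (Architecture).** An *architecture with $P$ parameters* fixes the wiring and the gate types. Each weight or bias is either a fixed constant or a fixed multiple, by a factor in $[-1,1]$, of one of $P$ real parameters. Only parameter values that respect the norm constraints are allowed.

A network $h$ with $m$ logits certifies class $c$ at $x$ for every radius below $\min_{c'\ne c}(h_c(x)-h_{c'}(x))/\sqrt2$. We call this number the *certified radius*. If the logits are separate scalar networks, the denominator is $2$.

### 2.2 Certifying a Dataset

**Theorem 1.** *Let $X\subset\mathbb R^n$ have $N\ge2$ points and diameter at most 1. Let $\delta>0$ and let $f:X\to\mathbb R^m$ satisfy*

$$\|f(x)-f(y)\|^2\le\|x-y\|^2-\delta^2\qquad(x\ne y).\tag{1}$$

*Then a network with $O\big(N(n+m)\,\delta^{-2}\log^2(Nn/\delta)\big)$ gates agrees with $f$ on $X$. It belongs to an architecture that depends only on $N,n,m,\delta$ and has $O(N(n+m)\log N)$ parameters. The implied constants are absolute.*

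The data consist of $N(n+m)$ numbers, so the parameter count exceeds the size of the data by one logarithm. It does not grow as $\delta\to0$.

If two differently labeled points are $2\epsilon$ apart, no classifier can be correct and robust at both beyond radius $\epsilon$. Theorem 1 comes arbitrarily close to this limit.

**Corollary 2.** *Consider $N$ points of diameter at most 1 in $\mathbb R^n$, with $m\ge 2$ classes present, such that differently labeled points are at least $2\epsilon$ apart. For every $\eta\in(0,1)$, a network with $\tilde O\big(N(n+m)/(\eta\epsilon)^2\big)$ gates and $O(N(n+m)\log N)$ parameters classifies every point correctly with certified radius at least $(1-\eta)\epsilon$.*

No distributional assumption is made on the points.

### 2.3 Certifying Every Input

In the next two theorems, $n$ and $m$ are fixed, constants may depend on them, and $0<\delta\le1/2$.

**Theorem 3.** *Let $f:[0,1]^n\to\mathbb R^m$ be 1-Lipschitz.*

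*(a) One architecture, independent of $f$, approximates $f$ uniformly within $\delta$ using $O(\delta^{-n}\log(1/\delta))$ parameters and $\tilde O(\delta^{-n-3})$ gates.*

*(b) If $m=1$ and $n\ge5$, a network with $O(\delta^{-n}\log^4(1/\delta))$ gates approximates $f$ uniformly within $\delta$.*

Part (b) attains the optimal rate without any appeal to weight sharing.

For a classifier, the natural measure of complexity is the size of its decision boundary. Let $F:[0,1]^n\to[m]$ be nonconstant, and let $\Gamma$ be the set of points where $F$ is not locally constant. The true robust radius of $F$ at $x$ is $\operatorname{dist}(x,\Gamma)$. Define the *area* of the boundary by

$$a(\Gamma)=\sup_{0<r\le1}\ r^{-1}\operatorname{vol}\{x\in\mathbb R^n:\operatorname{dist}(x,\Gamma)\le r\}.$$

**Theorem 4.** *There are scalar networks $h_1,\dots,h_m$, with $O\big(a(\Gamma)\,\delta^{-(n-1)}\log^2(1/\delta)\big)$ parameters and a number of gates polynomial in $1/\delta$, such that*

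$$\tfrac12\big(h_{F(x)}(x)-h_c(x)\big)\ge\operatorname{dist}(x,\Gamma)-\delta\qquad\text{for all }x\in[0,1]^n\text{ and }c\ne F(x).$$

*Their architectures are those of Theorem 1.*

Thus every point is certified to within $\delta$ of its robust radius under $F$. The bound depends on the area alone, regardless of how many corners the boundary has or how sharp they are.

### 2.4 Smooth Activations Cannot Improve These Rates

Fix any finite collection of 1-Lipschitz activations $\mathbb R^k\to\mathbb R^k$, and allow them as additional gates. Let $\mathcal F$ consist of networks with at most $P$ gates, or of networks drawn from at most $2^P$ architectures with at most $P$ parameters each. Let $M\ge2$ bound $n$, the number of gates, and the magnitudes of all biases and parameters.

**Proposition 5.** *The following hold, with constants depending on the activations and, in (b) and (c), on $n$.*

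*(a) Let $n$ be sufficiently large and $2\le N\le e^{n/16}$. Suppose $\mathcal F$ attains certified radius $1/8$ on every two-class dataset of $N$ points that lie in the ball $\|x\|\le1/2$ and are pairwise at least $1/2$ apart. Then $P=\Omega(Nn/\log M)$.*

*(b) If $\delta$ is small and $\mathcal F$ approximates every 1-Lipschitz function $[0,1]^n\to[-1,1]$ within $\delta$, then $P=\Omega(\delta^{-n}/\log(M/\delta))$.*

*(c) If $n\ge2$, $\delta$ is small, and $\mathcal F$ supplies networks as in Theorem 4 whenever $\Gamma$ is the graph of a 1-Lipschitz function, then $P=\Omega(\delta^{-(n-1)}/\log(M/\delta))$.*

These are adaptations of known arguments: (a) follows Bubeck and Sellke (2021), and (b) and (c) use the packings of Kolmogorov and Tikhomirov (1959). For bounded data, our constructions have polynomially bounded $M$. They therefore match all three bounds up to logarithmic factors.

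## 3 The Role of Depth

### 3.1 An Illustrative Example

Leino's central example is the corner $\{\max_i x_i=0\}$. In two dimensions, his trained networks with one hidden layer needed 200 neurons for nearly perfect VRA. Depth changes the picture, because the folding construction of Ben-Tal and Nemirovski (2001) uses only rotations and MinMax gates.

**Proposition 6.** *For $0<\eta\le1/2$, a network on $\mathbb R^n$ with $O(n\log(1/\eta))$ gates equals $\max_i x_i$ on the negative orthant, and lies between $(1-\eta)\|x_+\|$ and $\|x_+\|$ elsewhere.*

This network has exactly the given boundary and certifies a fraction $1-\eta$ of the true radius at every point. In the plane, four MinMax gates, or eight neurons, give more than 99.5%.

### 3.2 The General Construction

A general target has no symmetry to exploit. We instead pass gradually from the input to the output through the states $(\sqrt{1-t}\,x,\sqrt t\,f(x))$. This path is familiar from work on the Kneser–Poulsen conjecture (Alexander, 1985). Three ideas let a small network follow it.

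**Catalysts.** Given certain auxiliary features, a small piece of $x$ can be converted into an equally weighted piece of $f(x)$ with one fold per data point. The features are returned unchanged, so the same gates can convert the next piece.

**Doubling.** Features computed directly from the input are faint, and convert only tiny pieces. However, the slack in (1) lets each conversion also emit a one-hot code of the data point. From this code we build stronger features. Logarithmically many rounds of this process give Theorem 1.

**Different rates at different scales.** For Theorem 3(b), we first thin a grid so that the remaining values have additive slack $\delta$ and still determine $f$ to accuracy $O(\delta)$. We then group pairs of points by distance. At distance $2^j\delta$ there are $O((2^j\delta)^{-n})$ groups. Each needs $O(2^{j(n+1)/2})$ folds and is processed $4^j$ times. The product is $O(\delta^{-n}2^{j(5-n)/2})$, which explains the condition $n\ge5$.

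### 3.3 Discussion

Our optimality statements concern worst cases over classes of problems. They do not say that every small unconstrained network has a small certified counterpart, or that a smooth activation never helps on a particular target. They are consistent with Leino's theorem that *exact* tightness is impossible. He also measures capacity by linear regions, of which a deep network can have exponentially many, whereas we count gates and parameters.

The constructed networks are very deep, and we make no claim about finding them by gradient descent. For $n\le4$, the proof of Theorem 3(b) gives only $\tilde O(\delta^{-(n+5)/2})$ gates. In those dimensions, and for vector outputs, we establish optimality of the parameter count but not of the gate count.

## 4 Related Work

**Expressive Power of Lipschitz Networks.** Anil et al. (2019) proved universality of sorting networks under mixed-norm constraints and asked about the spectral norm. Tanielian et al. (2021) gave quantitative bounds in the mixed-norm setting. Neumayer et al. (2023) and Prach and Lampert (2023) compared activations under norm constraints. The closest results to ours are the spectral-norm universality theorems of Goujon (2026), for ReLU, and of Murari et al. (2026), for several families including MinMax. Depth requirements are studied in *Depth Bounds for 1-Lipschitz Neural Networks* (arXiv:2612.49038). We know of no earlier size bound of optimal order under the spectral constraint.

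**Capacity and Robustness.** Bubeck and Sellke (2021) showed that smooth interpolation of noisy high-dimensional data needs about $Nn$ parameters. Corollary 2 shows that this order also suffices for a layerwise certificate at nearly the optimal radius. Unconstrained ReLU networks attain the rate $\tilde O(\delta^{-n})$ (Yarotsky, 2017). They can exceed it by extracting many bits from each weight (Yarotsky, 2018), which Proposition 5 excludes in our setting.

**Tools.** Our basic fold is, up to sign, the Householder activation of Singla et al. (2022). The grouping of pairs is that of the fast multipole method (Greengard and Rokhlin, 1987). Factoring a nonnegative matrix through a polytope follows Yannakakis (1991). We also use theorems of Chvátal and Lovász (1974) and of Bronshtein and Ivanov (1975), both stated where they are needed.

## 5 Conclusions and Future Directions

Piecewise-linear networks achieve nearly tight Lipschitz-based certification at the worst-case capacity that any fixed set of activations would need, up to logarithmic factors. An advantage for smooth activations must therefore come from special structure, depth, optimization or lower-order factors. It remains open to find the optimal gate count for vector outputs and in low dimensions, and the best dependence on $\delta$ in Theorem 1.

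## A Proofs

### A.1 Preliminary Lemmas

Fix $X\subset\mathbb R^n$ with $N\ge2$ points. (A single point is interpolated by a constant network.) A *bundle* is a function $U:X\to\mathbb R^k$, which records the contents of $k$ wires as the input ranges over $X$.

Write $U\Rightarrow V$ if one sequence of gates turns $U(x)$ into $V(x)$ for every $x\in X$. The gates may use fresh zero wires and may abandon wires. We write $x$ for the identity bundle, $e_p$ for the indicator of $p\in X$, and $e=(e_p)_{p\in X}$.

We use four elementary operations.

- **Scaling.** If $U\Rightarrow V$ and $a>0$, then $aU\Rightarrow aV$ by the same gates with biases multiplied by $a$.
- **Splitting and merging.** If $\sum_{i=1}^k c_i^2\le c^2$, then $cU\Rightarrow(c_1U,\dots,c_kU)$ with $O(k)$ gates per wire. When equality holds, this is reversible.
- **Rotation.** If two bundles of $k$ wires have the same Gram matrix on $X$, an orthogonal matrix maps one to the other. This takes $O(k^2)$ gates.
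- **Absolute value.** Three gates give $u\Rightarrow(u,-u)/\sqrt2\Rightarrow(|u|,-|u|)/\sqrt2\Rightarrow|u|$.

**Lemma 7 (One fold).** *Let $0\neq v\in\mathbb R^D$, $\alpha:X\to[0,\infty)$ and $B:X\to\mathbb R^D$. Suppose $\langle v,B\rangle\ge0$ and $\alpha\langle v,B\rangle=0$ on $X$. Then $\alpha v-B\Rightarrow\alpha v+B$ with $O(D)$ gates.*

*Proof.* Use $O(D)$ gates to rotate $\hat v=v/\|v\|$ onto the first axis. The first coordinate is then $\alpha\|v\|-\langle\hat v,B\rangle$. Both terms are nonnegative and at most one is nonzero, so its absolute value is their sum. Take this absolute value, negate the other coordinates, and rotate back. ∎

**Lemma 8 (Sums).** *Let $A_1,\dots,A_J,B$ be bundles of $D$ wires, and let $A=\sum_iA_i$. Suppose $A_i-B\Rightarrow(A_i+B,Z_i)$ with $O(D)$ gates for each $i$, where $Z_i$ may be empty. Place the indices at the leaves of a balanced binary tree of height $H=\lceil\log_2J\rceil$. Let $C$ consist of $H$ copies of $B$ and, for every non-root node, the sum of the $A_i$ below it. Then*

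$$(A-B,\ C)\Rightarrow(A+B,\ C,\ Z_1,\dots,Z_J)$$

*with $O(JD)$ gates. The gates outside the $J$ given conversions depend only on $J$ and $D$.*

*Proof.* We induct on the height, the case of one leaf being given. Define

$$T_1(a,a',b)=(a+a'-b,\ a,\ a',\ b),\qquad T_2(a,a',b)=(a-b,\ a'-b,\ a+a',\ 0).$$

Expanding the squares gives $\|T_1(a,a',b)\|=\|T_2(a,a',b)\|$, which is Hlawka's identity. Hence $T_2=RT_1$ for a fixed orthogonal $4\times4$ matrix $R$.

Let $A',A''$ be the sums at the children of the root. Apply $R$ coordinatewise to $(A-B,A',A'',B)$, obtaining $(A'-B,A''-B,A,0)$. By induction, convert $A'-B$ to $A'+B$, and then $A''-B$ to $A''+B$. Each conversion borrows and returns the sums lower in its subtree and at most $H-1$ copies of $B$, so the same copies serve both.

We now hold $T_2(A',A'',-B)$. Applying $R^{-1}$ gives $(A+B,A',A'',-B)$, and we negate the last bundle. Each node costs $O(D)$ gates. ∎

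Call $E$ a *pattern* for a bundle $C$ if it contains every pair $(p,i)$ with $C_i(p)\ne0$.

**Lemma 9 (Lookup).** *Let $E$ be a pattern for $C$, and suppose $2\|C(p)\|^2\le a^2$ for all $p\in X$. Then $ae\Rightarrow C$ with $O(N+|E|)$ gates, whose wiring depends only on $E$.*

*Proof.* Split $ae_p$ into the wires $\sqrt2\,C_i(p)_+e_p$ and $\sqrt2\,C_i(p)_-e_p$ for $(p,i)\in E$. The squared coefficients sum to $2\|C(p)\|^2$, so this is allowed. For fixed $i$, taking maxima over $p$ gives $\sqrt2(C_i)_+$ and $\sqrt2(C_i)_-$. Their difference divided by $\sqrt2$ is $C_i$. ∎

**Lemma 10 (Doubling).** *Suppose the points of $X$ are at least $\gamma>0$ apart, $g:X\to\mathbb R^m$, and*

$$(x,\ C)\Rightarrow(g,\ \gamma e,\ C)\tag{2}$$

*with at most $W$ gates, where $W\ge N+n+m$. Suppose $C$ has pattern $E$ and $\|C(p)\|^2\le\Lambda\gamma^2$ on $X$, for a positive integer $\Lambda$. Then, for $0<\theta\le1/2$, we have $x\Rightarrow\sqrt{1-\theta}\,g$ with*

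$$O\big(Nn+(\Lambda W+|E|)\log(Nn/\theta)\big)\ \text{gates}.$$

*Proof.* Split $x$ into a reserve $\sqrt{1-\theta}\,x$ and $N$ copies of $\sqrt{\theta/N}\,x$. On $X$,

$$\big(\gamma/\sqrt n-\|x-p\|_\infty\big)_+=(\gamma/\sqrt n)\,e_p(x).$$

The left side takes $O(n)$ gates. Using one copy for each $p$, we obtain $\sqrt{t_0}\,\gamma e$ for any chosen $0<t_0\le\theta/(Nn)$.

A *round* starts with $\sqrt t\,\gamma e$. Lemma 9 turns this into $aC$, where $a^2=t/(2\Lambda)$. Split $4\Lambda$ copies of $ax$ from the reserve. Apply (2), scaled by $a$, to each in turn, reusing $aC$. Since $4\Lambda a^2=2t$, merging the results gives $\sqrt{2t}\,g$ and $\sqrt{2t}\,\gamma e$. Store the first bundle, and start the next round with the second. A round costs $O(\Lambda W+|E|)$ gates.

After $k$ rounds, the squared coefficient of the reserve has dropped by $t_0(2^{k+1}-2)$. The squared coefficients of the stored copies of $g$ sum to the same amount. Choose $k=O(\log(Nn/\theta))$ and $t_0$ so that this amount is $1-\theta$, and merge the stored copies. ∎

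**A factorization.** To construct (2), we use the kernel

$$K(x,y)=\tfrac12\|x-y\|^2-\tfrac12\|g(x)-g(y)\|^2-\gamma^2.$$

For a base point $x_0\in X$ and a scale $\rho>0$, put $u=x-x_0$, $w=g-g(x_0)$ and $q=(\|u\|^2-\|w\|^2-\gamma^2)/2$. Define

$$A=(u,\ w,\ q/\rho,\ \rho),\qquad B=(-u,\ w,\ \rho,\ q/\rho).\tag{3}$$

Then $\langle A(x),B(y)\rangle=K(x,y)$. For $\rho=1$,

$$A-B=(2u,\ 0,\ q-1,\ 1-q),\qquad A+B=(0,\ 2w,\ q+1,\ q+1).\tag{4}$$

Up to signs and biases, converting $A-B$ into $A+B$ therefore converts $(2x,q,q)$ into $(2g,q,q)$.

### A.2 Proof of Theorem 1

**Theorem Statement.** *A map satisfying (1) is interpolated with $O(N(n+m)\delta^{-2}\log^2(Nn/\delta))$ gates and $O(N(n+m)\log N)$ parameters.*

*Proof.* Using input and output biases, assume $0\in X$ and $f(0)=0$. Put $\theta=\delta^2/2$, $\gamma=\delta/2$ and $g=f/\sqrt{1-\theta}$. For $0\le r\le1$,

$$r^2-\delta^2\le(1-\theta)(r^2-2\gamma^2).$$

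Hence (1) gives $K(x,y)\ge0$ for $x\ne y$.

Take (3) with $x_0=0$ and $\rho=1$, and let $D=n+m+2$. For $p\in X$, apply Lemma 7 with $\alpha=e_p$, the vector $v=(A(p),\gamma)$, and the bundle $(B,\gamma e_p)$. The inner product of $v$ with this bundle at $y$ is $K(p,y)+\gamma^2e_p(y)$. It is nonnegative, and it vanishes at $y=p$. Therefore

$$(e_pA-B,\ 0)\Rightarrow(e_pA+B,\ 2\gamma e_p).$$

Since $\sum_pe_pA=A$, Lemma 8 and (4) give $(2x,C')\Rightarrow(2g,2\gamma e,C')$ with $O(ND)$ gates. Here $C'$ is the catalyst of Lemma 8 together with two copies of $q$. Scaling by $1/2$ gives (2) with $C=C'/2$.

Both $\|A\|$ and $\|B\|$ are bounded on $X$ by an absolute constant. A partial sum in the tree can be nonzero at $p$ only if its node lies on the path from the leaf $p$ to the root. Thus $\|C(p)\|^2=O(\log N)$, and $C$ has a fixed pattern of size $O(ND\log N)$. The points are at least $\delta$ apart by (1). Lemma 10 with $\Lambda=O(\delta^{-2}\log N)$ now yields $\sqrt{1-\theta}\,g=f$ within the stated number of gates.

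The wiring does not depend on the data. The data enter only through

- the input and output biases, and the $Nn$ biases in the first step of Lemma 10;
- the $O(ND)$ rotation weights in the $N$ folds;
- the $O(ND\log N)$ splitting weights in Lemma 9.

The last two groups are unchanged by scaling, so they are shared across all repetitions and rounds. This gives the parameter bound. ∎

### A.3 Proof of Corollary 2

**Corollary Statement.** *A dataset with class separation $2\epsilon$ is certified at radius $(1-\eta)\epsilon$ with $\tilde O(N(n+m)/(\eta\epsilon)^2)$ gates and $O(N(n+m)\log N)$ parameters.*

*Proof.* Let $\delta=\eta\epsilon/2$, and let $X$ be a maximal subset of the data whose points are pairwise at least $\delta$ apart. Map each point of $X$ to $\sqrt2(\epsilon-\delta)$ times the one-hot vector of its label. Condition (1) holds because $4(\epsilon-\delta)^2\le4\epsilon^2-\delta^2$.

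The network from Theorem 1 has certified radius $\epsilon-\delta$ on $X$. Every data point is within $\delta$ of a point of $X$, necessarily with the same label. Each function $(h_c-h_{c'})/\sqrt2$ is 1-Lipschitz, so the certified radius at every data point is at least $\epsilon-2\delta$. ∎

### A.4 Proof of Theorem 3

**Theorem Statement.** *A 1-Lipschitz map on $[0,1]^n$ is approximated within $\delta$ using (a) $O(\delta^{-n}\log(1/\delta))$ parameters and $\tilde O(\delta^{-n-3})$ gates, or (b) $O(\delta^{-n}\log^4(1/\delta))$ gates if $m=1$ and $n\ge5$.*

It suffices to achieve error $O(\delta)$ when $2\delta=2^{-L}$ for an integer $L\ge1$. We may assume $f(0)=0$. Let $Y=2\delta\mathbb Z^n\cap[0,1)^n$.

*Proof of (a).* For distinct $x,y\in Y$,

$$\|x-y\|^2-\|(1-\delta)(f(x)-f(y))\|^2\ge\delta\|x-y\|^2\ge4\delta^3.$$

Rescale to diameter at most 1, apply Theorem 1 to $(1-\delta)f$ on $Y$, and scale back. This gives the stated counts. The network and $f$ are both 1-Lipschitz, so their difference is $O(\delta)$ on the whole cube. ∎

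For (b), we first thin the grid.

**Lemma 11 (Thinning).** *Let $f:[0,1]^n\to\mathbb R$ be 1-Lipschitz. There are $X=I_1\cup I_2\subseteq Y$ and $g:X\to\mathbb R$, with $|g-f|\le\delta$ on $X$, such that:*

1. *$|f(x)-f(y)|\le\|x-y\|-4\delta$ for distinct $x,y$ in the same $I_k$;*
2. *$|g(x)-g(y)|\le\|x-y\|-\delta$ for distinct $x,y\in X$;*
3. *every 1-Lipschitz $h$ satisfies $\sup_{[0,1]^n}|h-f|\le\max_X|h-f|+O(\delta)$.*

*Proof.* The Chvátal–Lovász theorem states that every finite loopless digraph has an independent set from which every vertex is reachable in at most two steps.

Let $s(x,y)=\|x-y\|-f(y)+f(x)$. This is nonnegative and satisfies the triangle inequality. Draw an arc $x\to y$ between distinct points of $Y$ when $s(x,y)<4\delta$. Let $I_1$ be the independent set given by the theorem, and let $I_2$ be the one for the reversed digraph. Independence is exactly property 1.

For $z\in Y$, there are $x\in I_1$ and $y\in I_2$ with $s(x,z)\le8\delta$ and $s(z,y)\le8\delta$. Writing $\beta=\max_X|h-f|$, we get

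$$h(z)\le h(x)+\|x-z\|\le f(z)+\beta+8\delta,\qquad h(z)\ge h(y)-\|y-z\|\ge f(z)-\beta-8\delta.$$

Every point of the cube is within $2\delta\sqrt n$ of $Y$, so property 3 follows.

For distinct $x,y\in X$, write $x\prec y$ if $s(x,y)<2\delta$. Suppose $x\prec y\prec z$. Then $z\ne x$, since $s(x,y)+s(y,x)=2\|x-y\|\ge4\delta$. Also $s(x,z)<4\delta$, so the three points are pairwise joined by arcs. This is impossible in a union of two independent sets.

Define $g(x)=f(x)+\delta$ if $x\prec y$ for some $y$, and $g(x)=f(x)$ otherwise. If $x\prec y$, then $x$ is raised and $y$ is not, so $g(y)-g(x)\le\|x-y\|-\delta$. Any other ordered pair of distinct points has $s(x,y)\ge2\delta$, which gives the same inequality. This proves property 2. ∎

We also use the Bronshtein–Ivanov theorem: a compact convex subset of the unit ball of $\mathbb R^k$ is within Hausdorff distance $t\in(0,1)$ of a polytope with $O_k(t^{-(k-1)/2})$ vertices. Applying it to the $t$-neighborhood of the set gives a polytope that *contains* the set and lies in its $2t$-neighborhood, as one sees by comparing support functions.

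*Proof of (b).* Take $X$ and $g$ from Lemma 11, and put $\gamma=\delta/2$. By property 2,

$$K(x,y)\ge\tfrac12\delta\|x-y\|-\gamma^2\ge\tfrac14\delta\|x-y\|\qquad(x\ne y).\tag{5}$$

We construct a conversion (2) with $\Lambda=O(L^2)$.

**Step 1: A tree of blocks.** For $0\le j\le L$, the level-$j$ cubes are the half-open dyadic cubes of side $\rho_j=2^{j+1}\delta$ that meet $X$. A level-0 cube contains exactly one point of $X$.

A *block* is an ordered pair $\pi=(Q,Q')$ of cubes of the same level that occurs in the following tree. The root pairs the unit cube with itself. If $j\ge1$ and the closures of $Q$ and $Q'$ meet, the children of $\pi$ are all pairs of level-$(j-1)$ cubes inside $Q$ and $Q'$ respectively. Otherwise $\pi$ is a leaf.

Each cube occurs in $O(1)$ blocks, and $Q\cup Q'$ has diameter $O(\rho_j)$. There are two kinds of leaf:

- *diagonal* leaves, where $Q=Q'$ has level 0;
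- *separated* leaves, where $\|x-y\|\ge\rho_j$ for all $x\in X\cap Q$ and $y\in X\cap Q'$.

For the diagonal leaf at $p$, set $A_\pi=\gamma e_p$ and $B_\pi=-\gamma e_p$. For any other block, take (3) with $\rho=\rho_j$ and $x_0\in X\cap Q$, and set $A_\pi=\mathbf 1_QA$ and $B_\pi=\mathbf 1_{Q'}B$. In all cases, for $x,y\in X$,

$$\langle A_\pi(x),B_\pi(y)\rangle=\mathbf 1_Q(x)\mathbf 1_{Q'}(y)K(x,y),\qquad\|A_\pi(x)\|,\ \|B_\pi(x)\|=O(\rho_j).\tag{6}$$

Write $\pi^\pm=A_\pi\pm B_\pi$. To *charge* $\pi$ means to convert $\pi^-$ into $\pi^+$.

**Step 2: Charging an internal block.** Let $\pi_1,\dots,\pi_k$ be the children of $\pi$. For any block,

$$\langle\pi^+(x),\pi^+(y)\rangle-\langle\pi^-(x),\pi^-(y)\rangle=2\langle A_\pi(x),B_\pi(y)\rangle+2\langle A_\pi(y),B_\pi(x)\rangle.$$

By (6), this expression for $\pi$ is the sum of the expressions for its children. The two sides of

$$(\pi^-,\pi_1^+,\dots,\pi_k^+)\Rightarrow(\pi^+,\pi_1^-,\dots,\pi_k^-)\tag{7}$$

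therefore have the same Gram matrix. A rotation performs (7) with $O(1)$ gates. So a parent is charged by discharging its children.

**Step 3: Charging a leaf.** At a diagonal leaf, $\pi^-=2\gamma e_p$ and $\pi^+=0$. We charge it by setting its wire aside as output and taking a fresh zero wire.

At a separated leaf, the points $A_\pi(x)$ for $x\in X\cap Q$ have norm $O(\rho_j)$. Their last coordinate is $\rho_j$, so they lie in an affine space of dimension $n+2$. Fix a small constant $c>0$. In that space, Bronshtein–Ivanov gives a polytope containing them, with vertices $v_1,\dots,v_J$ within $c\delta$ of their convex hull, where

$$J=O\big((\rho_j/\delta)^{(n+1)/2}\big)=O\big(2^{j(n+1)/2}\big).$$

For $y\in X\cap Q'$, (5) and (6) give

$$\langle v_i,B_\pi(y)\rangle\ge\tfrac14\delta\rho_j-c\delta\,\|B_\pi(y)\|\ge0,$$

provided $c$ is small enough in terms of $n$. Outside $Q'$, this inner product is zero.

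By Carathéodory's theorem, $A_\pi=\sum_i\alpha_iv_i$, where the $\alpha_i(x)$ are convex coefficients for $x\in X\cap Q$, at most $n+3$ of them nonzero. Outside $Q$ we set them all to zero. Since $Q$ and $Q'$ are disjoint, Lemma 7 applies to each $\alpha_iv_i$ and $B_\pi$.

Lemma 8 now charges $\pi$ with $O(J)$ gates, using a catalyst $C_\pi$. Its tree has height $O(L)$. At each point of $X$, only $O(L)$ wires of $C_\pi$ are nonzero, each of magnitude $O(\rho_j)$. All of them vanish outside $Q\cup Q'$.

**Step 4: The schedule.** Let $C'$ consist of

- $2^{-j}\pi^-$ for every non-root block $\pi$ of level $j$;
- $2^{-j}C_\pi$ for every separated leaf $\pi$ of level $j$;
- two copies of $2^{-L}q$, where $q$ belongs to the root.

Define procedures $\mathrm{Run}(j)$ as follows. For $j\ge1$, a call to $\mathrm{Run}(j)$ receives $2^{-j}\pi^+$ for each block $\pi$ of level $j-1$, and returns $2^{-j}\pi^-$.

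For $j<L$, the procedure has three stages.

1. Charge every level-$j$ block at scale $2^{-j}$, using Steps 2 and 3. Every level-$(j-1)$ block has exactly one parent, so this discharges exactly the bundles received.
2. Split each resulting $2^{-j}\pi^+$ into four copies of $2^{-j-1}\pi^+$. Call $\mathrm{Run}(j+1)$ four times, giving each call one copy of each bundle.
3. Merge the four returned copies of $2^{-j-1}\pi^-$, which restores $2^{-j}\pi^-$.

The procedure $\mathrm{Run}(L)$ takes a new copy of $2^{1-L}x$ and forms the root bundle $2^{-L}\pi^-$ by (4). It charges the root by (7), outputs $2^{1-L}g$, and restores the two copies of $2^{-L}q$.

Split $2x$ into $4^L$ copies of $2^{1-L}x$ and call $\mathrm{Run}(0)$. Then $\mathrm{Run}(j)$ is executed $4^j$ times. The outputs of the root merge to $2g$. Each diagonal leaf is charged once, at scale 1, so together they output $2\gamma e$. All of $C'$ is restored. After scaling by $1/2$, this is (2) with $C=C'/2$.

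**Step 5: Counting.** There are $O(2^{n(L-j)})$ blocks of level $j$. The conversion therefore uses

$$W=O\Big(\sum_{j=0}^L4^j\,2^{n(L-j)}\,2^{j(n+1)/2}\Big)=O\Big(\delta^{-n}\sum_{j=0}^L2^{j(5-n)/2}\Big)$$

gates, which is $O(\delta^{-n}L)$ for $n\ge5$.

Each point of $X$ lies in the cubes of $O(L)$ blocks. So only $O(L^2)$ wires of $C$ are nonzero there, each of magnitude $O(2^{-j}\rho_j)=O(\delta)$. We may therefore take $\Lambda=O(L^2)$ and $|E|=O(\delta^{-n}L^2)$.

Lemma 10 with $\theta=\delta$ gives a network $h$ with $O(\delta^{-n}L^4)$ gates that equals $\sqrt{1-\delta}\,g$ on $X$. Since $|g|=O(1)$, we have $\max_X|h-f|=O(\delta)$. Property 3 of Lemma 11 extends this bound to the cube. ∎

### A.5 Proof of Theorem 4

**Theorem Statement.** *Every point can be certified to within $\delta$ of its distance to $\Gamma$ with $O(a(\Gamma)\delta^{-(n-1)}\log^2(1/\delta))$ parameters.*

*Proof.* As before, it suffices to achieve error $O(\delta)$ when $2\delta=2^{-L}$. Let $d=\operatorname{dist}(\cdot,\Gamma)$. For each class $c$, let $f_c=d$ where $F=c$, and $f_c=-d$ elsewhere. A segment joining differently labeled points meets $\Gamma$, so $f_c$ is 1-Lipschitz. Since $(f_{F(x)}(x)-f_c(x))/2=d(x)$ for $c\ne F(x)$, it is enough to approximate each $f_c$.

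Apply Lemma 11 to $f_c$. Property 2 implies (1) for $g$, so after rescaling, Theorem 1 interpolates $g$ with $O(|X|L)$ parameters. By property 3, the error is $O(\delta)$. It remains to show that $|X|=O(a(\Gamma)\delta^{-(n-1)}L)$.

The points $v\in X$ with $d(v)<\delta$ are centers of disjoint open balls of radius $\delta$ inside $\{d\le2\delta\}$. There are thus $O(a(\Gamma)\delta^{-(n-1)})$ of them.

Cover the remaining points by four groups, according to membership in $I_1$ or $I_2$ and the sign of $f_c$. By property 1, distinct points in one group satisfy

$$\|v-v'\|\ge|d(v)-d(v')|+4\delta.\tag{8}$$

Let $\sigma_v$ be the segment from a nearest point of $\Gamma$ to $v$. Along it, $d$ grows at unit speed. Let $T_v$ be the open $\delta/4$-neighborhood of the half of $\sigma_v$ ending at $v$. We show that these tubes are disjoint within a group, using a standard estimate for transport rays (Caffarelli et al., 2002).

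Suppose $T_v$ meets $T_{v'}$, with $v\ne v'$ and $d(v)\le d(v')$. Some $z$ in that half of $\sigma_v$ is within $\delta/2$ of $\sigma_{v'}$. It is therefore within $\delta$ of the point $z'\in\sigma_{v'}$ with $d(z')=d(z)$. Put $\ell=d(v)-d(z)\le d(z)$, and let $\tau,\tau'$ be the unit directions of the segments. The points $z\pm\ell\tau$ and $z'\pm\ell\tau'$ lie on their respective segments. As $d$ is 1-Lipschitz,

$$\|\ell(\tau+\tau')\pm(z-z')\|\ge2\ell.$$

Squaring and adding gives $\ell\|\tau-\tau'\|\le\|z-z'\|\le\delta$. Hence $v=z+\ell\tau$ is within $2\delta$ of $z'+\ell\tau'$. The latter point is at distance $d(v')-d(v)$ from $v'$, contradicting (8).

If $\delta\le r\le d(v)<2r$, then $T_v$ has volume $\Omega(r\delta^{n-1})$. It lies in $\{d\le3r\}$, which has volume $O(a(\Gamma)r)$ since $r\le\sqrt n$. Each of the $O(L)$ dyadic ranges of $d(v)$ therefore contains $O(a(\Gamma)\delta^{-(n-1)})$ points. ∎

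### A.6 Proof of Proposition 5

**Proposition Statement.** *Up to a logarithmic factor, the three tasks require $P$ of order $Nn$, $\delta^{-n}$ and $\delta^{-(n-1)}$, for any fixed activations.*

*Proof.* Only networks with one or two outputs are involved. On inputs of norm at most $M$, every intermediate state has norm $O(M^2)$, since each gate increases the norm by $O(M)$ at most.

Take two networks with the same wiring whose weights and biases differ by at most $\xi$. Replacing their gates one at a time shows that their outputs differ by $O(M^3\xi)$. In either description of $\mathcal F$, there are $M^{O(P)}$ wirings or architectures, each with $O(P)$ free numbers. Choose one network from each occupied cell of a fine grid on these numbers. For $0<t\le1$, this gives a uniform $t$-cover of $\mathcal F$ by $\exp(O(P\log(M/t)))$ of its members.

(a) Draw $N$ independent uniform points from the sphere of radius $1/2$. Give $\lfloor N/2\rfloor$ of them the label $+1$ and the rest $-1$. Two such points are closer than $1/2$ with probability at most $e^{-n/8}$. So the dataset is admissible with probability at least $1/2$.

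In that event, some member $h$ of a $1/16$-cover satisfies $y_ig(x_i)\ge1/16$ for all $i$, where $g=(h_1-h_2)/\sqrt2$.

Now fix a 1-Lipschitz $g$. If its median on the sphere is nonpositive, Lévy's concentration inequality gives $\Pr[g\ge1/16]\le e^{-cn}$ for an absolute $c>0$. Otherwise, the same bound holds for $\Pr[g\le-1/16]$. Thus $g$ fits all the labels with probability at most $e^{-cn\lfloor N/2\rfloor}$. A union bound over the cover gives $P\log M=\Omega(Nn)$.

(b) Consider the functions $\phi(x)=\sum_p\pm(4\delta-\|x-p\|)_+$, where $p$ ranges over a grid of spacing $8\delta$ in the cube. There are $2^{\Omega(\delta^{-n})}$ of them. They are 1-Lipschitz and pairwise $8\delta$ apart in the uniform norm. Their approximants need distinct members of a $\delta/2$-cover.

(c) Take the same functions $\phi$ in $n-1$ variables, and classify by the sign of $x_n-\tfrac12-\phi(x_1,\dots,x_{n-1})$. Each point $(p,\tfrac12)$ is at distance at least $2\sqrt2\,\delta$ from the boundary, and the labels of these points are arbitrary. So $(h_1-h_2)/2$ realizes $2^{\Omega(\delta^{-(n-1)})}$ sign patterns with margin greater than $\delta$. Different patterns need different pairs from a $\delta/2$-cover. ∎

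### A.7 Proof of Proposition 6

**Proposition Statement.** *The signed distance to the boundary of the negative orthant is computed to relative error $\eta$ with $O(n\log(1/\eta))$ gates.*

*Proof.* First let $n=2$. One MinMax gate moves the polar angle into $[-3\pi/4,\pi/4]$. For $i=1,\dots,k$, fold the plane across the line at angle $\theta_i=\pi/2^{i+2}$, keeping the side that contains the positive first axis. Each fold is a MinMax gate between two rotations. It fixes the angles in $[-3\pi/4,0]$ and maps $[0,2\theta_i]$ into $[0,\theta_i]$.

Output the first coordinate. For input $(u,v)$, this equals $\max(u,v)$ unless both inputs are positive. In that case it lies between $\cos\theta_k\sqrt{u^2+v^2}$ and $\sqrt{u^2+v^2}$. For $k=3$, we have $\cos\theta_k>0.995$.

For general $n$, combine the coordinates pairwise in $\lceil\log_2n\rceil$ stages, using $k_j=j+\lceil\log_4(1/\eta)\rceil$ folds at stage $j$. By induction, the output equals $\max_ix_i$ on the negative orthant. Elsewhere it lies between $\kappa\|x_+\|$ and $\|x_+\|$, where

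$$\kappa=\prod_j\cos\theta_{k_j}\ge1-\tfrac12\sum_j\theta_{k_j}^2\ge1-\eta.$$

The number of gates is $O\big(\sum_jn2^{-j}k_j\big)=O(n\log(1/\eta))$. ∎
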